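# A Random Scenery Approach to Single-Run Sensitivity Analysis of Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The measure-valued differentiation estimator of a quantile sensitivity, due to Heidergott and Volk-Makarewicz, uses one spacing at the sample quantile. It is inconsistent, and is therefore averaged over independent batches. We ask what happens if it is averaged instead over its own history, as one i.i.d. sample grows to size $n$. Suppose that near the quantile the density is positive and Lipschitz and the distributional derivative is Lipschitz. Then this average is strongly consistent. For a nonzero sensitivity its error has exact order $n^{-1/4}$ and a non-Gaussian limit law: a normal mixture whose variance is a weighted self-intersection local time of $B_t/t$, with $B$ a Brownian motion. Normalizing by a statistic of the ranks gives a confidence interval that needs no batch size or bandwidth. These results follow from a functional limit theorem of Kesten–Spitzer type for every square-integrable function of the uniform spacing and an independent mark at the running quantile.

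## 1 Introduction

Let $Z$ be the output of a simulation model with cumulative distribution function (cdf) $F_\theta$, where $\theta$ is a real parameter, and fix $\alpha\in(0,1)$. Suppose that $F_\theta$ has a positive density $f_\theta$ near its $\alpha$-quantile $q=q_\alpha(\theta)$. Implicit differentiation of $F_\theta(q_\alpha(\theta))=\alpha$ leads to the quantile sensitivity

$$q'=-\frac{F'_\theta(q)}{f_\theta(q)},\qquad F'_\theta=\partial_\theta F_\theta . \tag{1}$$

This number tells how a service-level guarantee or a value at risk responds to a change in the model. We take (1) as the quantity to be estimated.

The estimators of Hong [10] and of Heidergott and Volk-Makarewicz [9] look only at the observation that is the sample quantile and, in the second case, at its neighbour. In general their noise does not vanish as the sample grows, and both papers remove it by independent replications. We show that the growth of a single sample already supplies replications, and we determine how many.

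Section 2 states the question and the results, and Section 3 reviews earlier work. The limit theory is developed in Section 4 and applied to the estimators in Section 5. Section 6 gives two examples.

## 2 Quantile Sensitivity Analysis from One Run

Let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$, and let $Z_{1:m}\le\dots\le Z_{m:m}$ be the order statistics of the first $m$. Put

$$r_m=\lceil\alpha m\rceil,\qquad \hat q_m=Z_{r_m:m},\qquad \delta_m=Z_{r_m:m}-Z_{r_m-1:m},\qquad \sigma=\sqrt{\alpha(1-\alpha)},$$

with $\delta_m=0$ if $r_m=1$. The estimator of [9] is

$$d_m=-m\,\delta_m\,F'_\theta(\hat q_m). \tag{2}$$

When $F'_\theta$ is not available in closed form, measure-valued differentiation (MVD) writes it as $c_\theta(F^+_\theta-F^-_\theta)$ with cdfs $F^\pm_\theta$. One then uses

$$d^\pm_m=-m\,\delta_m\,c_\theta\big(1\{Z^+_m\le\hat q_m\}-1\{Z^-_m\le\hat q_m\}\big), \tag{3}$$

where the pairs $(Z^+_m,Z^-_m)$ are i.i.d., independent of $(Z_i)$, and have marginals $F^\pm_\theta$.

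By Pyke's theorem [19], $d_m$ converges in distribution to $q'\mathcal E$, where $\mathcal E$ is exponential with mean one. Thus $d_n$ has a relative error of order one, however large $n$ is. On the way to $d_n$ one can also record $d_1,\dots,d_{n-1}$, with no further simulation. Our question is whether

$$\bar d_n=\frac1n\sum_{m=1}^n d_m \tag{4}$$

converges to $q'$, and if so, how it fluctuates.

A heuristic suggests the answer. Each new observation moves the sample quantile by at most one position in the ordered sample. The quantile therefore performs a random walk on the spacings and reads about $\sqrt n$ of them, each about $\sqrt n$ times. This resembles a random walk in random scenery. Here, however, the same observations drive the walk and create the scenery, and they keep splitting the spacings while the walk goes on.

To state the result, let $B$ be a standard Brownian motion and $Y_t=\sigma B_t/t$. Let $L(dt,y)$ be the occupation density of $Y$, so that $\int h(t,Y_t)\,dt=\iint h(t,y)L(dt,y)\,dy$ for measurable $h\ge0$. Define

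$$\Lambda(ds,dt)=\int_{\mathbb R}L(ds,y)L(dt,y)\,dy,\qquad \Gamma=\iint_{(0,1]^2}\frac{\Lambda(ds,dt)}{\max(s,t)} . \tag{5}$$

The law of $\sigma\Gamma$ involves no parameter. Finally, let $\ell_i(n)$ be the number of sample sizes $m\le n$ at which observation $i$ is the sample quantile, and put

$$k_n=\frac{n^2}{\sum_i\ell_i(n)^2}. \tag{6}$$

Our contributions are as follows.

- Under the local Lipschitz conditions (A1) to (A3) of Section 5, $\bar d_n\to q'$ almost surely. Moreover, Pyke's exponential law appears along almost every single path, with equal weights on the sample sizes (Theorem 5.1).
- Under the same conditions, with $\mathcal N$ standard normal and independent of $\Gamma$,
$$n^{1/4}(\bar d_n-q')\xrightarrow{d}q'\sqrt\Gamma\,\mathcal N,\qquad \mathbb E\Gamma=\frac{\sqrt{2\pi}}{3\sigma},\qquad \sqrt{k_n}\,(\bar d_n-q')\xrightarrow{d}q'\mathcal N .$$
One run is therefore worth $k_n$ independent replications. This number is observable, has order $\sqrt n$, and stays random in the limit. The same limits hold for (3).
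- These results are special cases of a strong law and a functional limit theorem for uniform samples, in which the summed function need only be square integrable (Theorems 4.1 and 4.2).
- Under a continuity condition on the sample-path derivative, the same limit law governs Hong's estimator (Theorem 5.2). Under extra smoothness and moment conditions, averaging within each batch improves the error rate $n^{-1/3}$ of [9] to $n^{-2/5}$ (Theorem 5.3).

## 3 Discussion of the Literature

Pyke [19] and Nagaraja, Bharath and Zhang [17] describe the spacings around a central order statistic at one sample size. Deheuvels [4] proves strong laws for the size of local increments of the quantile process. For the sample quantile itself there are almost sure limit theorems, which average over the sample size with logarithmic or similar weights [11, 20]. We know of no earlier limit theorem for sums of central spacings, or of concomitants, over the sample size. The random walk of a running median through the ordered sample is familiar from selection with limited storage; see Munro and Paterson [16].

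Kesten and Spitzer [13] showed that a centered finite-variance walk on $\mathbb Z$, in an independent i.i.d. scenery with mean zero and finite variance, has fluctuations of order $n^{3/4}$. The limit is conditionally Gaussian, and its variance is a Brownian self-intersection local time. Weakly dependent sceneries are treated in [7]. In these results the scenery is fixed in time and independent of the walk, and neither property holds here. We borrow from [13] the idea of averaging the scenery over blocks of width $\varepsilon\sqrt n$. In place of independence we use a covariance inequality for spacings of nested samples (Lemma 4.2).

The exponent $1/4$ also occurs for quantiles at a fixed sample size. Examples are Kiefer's normal mixture for the Bahadur remainder [14] and the error of the bootstrap variance estimator [8]. Local time plays no role there.

For quantile sensitivities, Hong's batched infinitesimal perturbation analysis (IPA) estimator [10] has rate at best $n^{-1/3}$. Batching is unnecessary in the special case that the sample-path derivative is a function of the output [12]. The kernel estimator of Liu and Hong [15] reaches $n^{-2/5}$ with a tuned bandwidth. Conditional Monte Carlo [5] and generalized likelihood ratios [6] reach $n^{-1/2}$ by using the analytic structure of the model. The recursive black-box scheme of Cao, Hu and Hu [3] comes arbitrarily close to $n^{-1/3}$ with tuned step and perturbation sizes. The average (4) is slower than these methods. Its interest is that it needs no tuning, and that its error follows a different kind of limit law.

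## 4 Statistical Analysis

In this section $U_1,U_2,\dots$ are i.i.d. uniform on $(0,1)$. They carry i.i.d. marks $V_1,V_2,\dots$, which are independent of $(U_i)$ and take values in an arbitrary measurable space. Put $U_{0:m}=0$ and $D_{i,m}=U_{i:m}-U_{i-1:m}$, and let $V_{i,m}$ be the mark of $U_{i:m}$.

Let $V$ be a generic mark, independent of $\mathcal E$. Denote by $\mathcal H$ the space of measurable $\varphi$ with

$$\mathbb E\varphi(\mathcal E,V)=0,\qquad \|\varphi\|^2:=\mathbb E\varphi(\mathcal E,V)^2<\infty .$$

Let $\mathcal H_0$ be the dense subspace of bounded functions that are Lipschitz in the first argument, uniformly in the second. For $\varphi\in\mathcal H$ we study

$$S_n(\varphi)=\sum_{m=1}^n\varphi(mD_{r_m,m},V_{r_m,m}).$$

We write $X_{i,m}$ for $\varphi(mD_{i,m},V_{i,m})$ minus its mean $a_m$, which does not depend on $i$. In this section constants $C$ depend only on $\alpha$.

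### 4.1 Dependence across Sample Sizes

We use two published inequalities. The first is due to Székely and Móri [21]; see also [18]. For $k<l\le n$ and square-integrable functions,

$$\big|\mathrm{Corr}\big(h_1(U_{k:n}),h_2(U_{l:n})\big)\big|^2\le\frac{k(n+1-l)}{l(n+1-k)} .$$

Take $l=n$ and recall that the $n+1$ uniform spacings are exchangeable. It follows that a function of a sum of $k$ spacings and a function of one other spacing have squared correlation at most

$$\frac{k}{n(n+1-k)}. \tag{7}$$

This remains true if each function also depends on its own independent mark, since the marks can be integrated out of the covariance.

The second is due to Bobkov, Marsiglietti and Melbourne [2, Theorem 1.1]. An integer-valued random variable $A$ with a log-concave distribution satisfies $\max_a\mathbb P(A=a)^2\,\mathrm{Var}(A)\le1$.

**Lemma 4.1** *For $\varphi\in\mathcal H$ and real $w_1,\dots,w_m$,*

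$$|a_m|\le\sqrt{2/m}\,\|\varphi\|,\qquad \mathbb EX_{i,m}^2\le e\|\varphi\|^2,\qquad \mathbb E\Big(\sum_{i}w_iX_{i,m}\Big)^2\le2e\|\varphi\|^2\sum_iw_i^2 .$$

**Proof:** The density of $mD_{i,m}$ with respect to the law of $\mathcal E$ is $h(x)=e^x(1-x/m)^{m-1}$ on $[0,m]$, and zero elsewhere. It is largest at $x=1$, so $h\le e^{1/m}$. This gives the second bound. It also gives $\mathbb E(h(\mathcal E)-1)^2\le e^{1/m}-1\le2/m$, and the first bound follows by Cauchy–Schwarz. By (7) with $k=1$, distinct $X_{i,m}$ have correlation at most $1/m$ in absolute value, which gives the third. □

Let $\eta=\min(\alpha,1-\alpha)/2$.

**Lemma 4.2 (Spacings of Nested Samples)** *Let $\varphi\in\mathcal H$, $m<n$, $\eta m\le i-1\le(1-\eta)m$ and $1\le j\le n$. Then*

$$|\mathbb E[X_{i,m}X_{j,n}]|\le C\|\varphi\|^2\big((n-m)^{-1/2}+m^{-1/2}\big).$$

**Proof:** The ranks of $U_1,\dots,U_m$ among $U_1,\dots,U_n$ form a uniformly distributed $m$-subset of $\{1,\dots,n\}$, independent of $(D_{l,n},V_{l,n})_{l\le n}$. Let $A$ and $A+K$ be its $(i-1)$th and $i$th smallest elements. Then

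$$D_{i,m}=\sum_{l=A+1}^{A+K}D_{l,n},\qquad V_{i,m}=V_{A+K,n}.$$

Counting subsets gives

$$\mathbb P(A=a,K=k)=\binom{a-1}{i-2}\binom{n-a-k}{m-i}\Big/\binom nm , \tag{8}$$

$$\mathbb P(K>k)=\binom{n-k}{m}\Big/\binom nm\le\Big(1-\frac mn\Big)^k,\qquad \mathbb EK=\frac{n+1}{m+1}\le\frac nm . \tag{9}$$

Let $\mathcal C=\{A<j\le A+K\}$ be the event that the later spacing lies inside the earlier one.

Given $(A,K)$, the variable $X_{j,n}$ is still centered. On $\mathcal C^c$ the bound (7) applies conditionally, and it is at most $K/(nm)$ because $K\le n-m+1$. By Cauchy–Schwarz and (9),

$$|\mathbb E[X_{i,m}X_{j,n};\mathcal C^c]|\le e\|\varphi\|^2\Big(\frac{\mathbb EK}{nm}\Big)^{1/2}\le\frac{e\|\varphi\|^2}{m}. \tag{10}$$

For the event $\mathcal C$, put

$$w_{k,l}=\mathbb P(A=j-l\mid K=k),\qquad G_k=\varphi\Big(m\sum_{l\le k}D_{l,n},V_{k,n}\Big)-a_m .$$

By exchangeability,

$$\mathbb E[X_{i,m}X_{j,n};\mathcal C,K=k]=\mathbb P(K=k)\,\mathbb E\Big[G_k\sum_{l=1}^kw_{k,l}X_{l,n}\Big], \tag{11}$$

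and $\sum_k\mathbb P(K=k)\mathbb EG_k^2=\mathbb EX_{i,m}^2$.

By (8), given $K=k$, the variable $A-i+1$ is beta-binomial with $b=n-m-k+1$ trials and parameters $i-1$ and $m-i+1$. This law is log-concave and has variance

$$\frac{b\,(m+b)(i-1)(m-i+1)}{m^2(m+1)} .$$

If $k-1\le(n-m)/2$, the variance is at least $\eta^2n(n-m)/(8m)$. The inequality from [2] then gives $\sum_{l\le k}w_{k,l}^2\le8km/(\eta^2n(n-m))$. For the remaining $k$ we use $\sum_lw_{k,l}^2\le1$. Summing (11) over $k>k_0$, and applying Cauchy–Schwarz and Lemma 4.1, we obtain

$$|\mathbb E[X_{i,m}X_{j,n};\mathcal C,K>k_0]|\le C\|\varphi\|^2\left(\frac{m\,\mathbb E[K;K>k_0]}{n(n-m)}+\mathbb P\Big(K-1>\frac{n-m}2\Big)\right)^{1/2}. \tag{12}$$

Take $k_0=0$. By (9), the first term in the bracket is at most $1/(n-m)$. By Markov's inequality the second is at most $2/(m+1)$. Adding (10) completes the proof. □

**Theorem 4.1 (Strong Law)** *For $\varphi\in\mathcal H$ and integers $0\le a<b$,*

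$$\mathbb E\big(S_b(\varphi)-S_a(\varphi)\big)^2\le C\|\varphi\|^2(b-a)^{3/2}. \tag{13}$$

*Moreover, $S_n(\varphi)=o(n^{3/4}\ln n)$ with probability one.*

**Proof:** For all $m\le n$,

$$|\mathbb E[X_{r_m,m}X_{r_n,n}]|\le C\|\varphi\|^2\big((n-m+1)^{-1/2}+m^{-1/2}\big). \tag{14}$$

Indeed, Lemma 4.2 applies unless $m=n$ or $m$ is below a constant depending on $\alpha$, and in those cases Lemma 4.1 suffices. Summing (14), and using $\sum_{a<m\le b}|a_m|\le C\|\varphi\|\sqrt{b-a}$, gives (13).

For $n\le2^J$, the sum $S_n$ is made of at most one dyadic block of each length $2^j$, $j\le J$, and there are $2^{J-j}$ blocks of that length. Hence

$$\Big(\mathbb E\max_{n\le2^J}S_n^2\Big)^{1/2}\le C\|\varphi\|\sum_{j=0}^J\big(2^{J-j}2^{3j/2}\big)^{1/2}\le C\|\varphi\|2^{3J/4}.$$

Chebyshev's inequality at level $\varepsilon J2^{3J/4}$ and the Borel–Cantelli lemma finish the proof. □

We next compute the covariance to first order. Let $\mathcal E_l$ be i.i.d. copies of $\mathcal E$, and let $K_p$ be geometric on $\{1,2,\dots\}$ with mean $1/p$. These variables are independent of each other and of the marks. For $0<p\le1$ and $0<s\le t$ define

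$$\rho_\varphi(p)=\mathbb E\Big[\varphi\Big(p\sum_{l\le K_p}\mathcal E_l,V_{K_p}\Big)\sum_{l\le K_p}\varphi(\mathcal E_l,V_l)\Big],\qquad \kappa_\varphi(s,t)=\kappa_\varphi(t,s)=\frac{\rho_\varphi(s/t)}{t}. \tag{15}$$

Since $p\sum_{l\le K_p}\mathcal E_l$ is distributed as $\mathcal E$, the two factors in the expectation are centered, with variances $\|\varphi\|^2$ and $\|\varphi\|^2/p$. Therefore

$$|\kappa_\varphi(s,t)-\kappa_\psi(s,t)|\le\frac{\|\varphi-\psi\|(\|\varphi\|+\|\psi\|)}{\sqrt{st}},\qquad |\kappa_\varphi(s,t)|\le\frac{\|\varphi\|^2}{\sqrt{st}}. \tag{16}$$

For $\varphi\in\mathcal H_0$, summing over the values of $K_p$ shows that $\kappa_\varphi$ is continuous. By (16) it is continuous for all $\varphi\in\mathcal H$.

Let $g_{s,t}$ be the density of $Y_s-Y_t$, which is centered normal with variance $\sigma^2|1/s-1/t|$. In particular,

$$g_{s,t}(0)=\frac{\sqrt{st}}{\sigma\sqrt{2\pi|t-s|}} . \tag{17}$$

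**Lemma 4.3** *Let $\varphi\in\mathcal H_0$, $0<s<t$ and $x,y\in\mathbb R$. Suppose that, as $N\to\infty$, we have $m/N\to s$, $n/N\to t$, $i=\alpha m+(sx+o(1))\sqrt N$ and $j=\alpha n+(ty+o(1))\sqrt N$. Then*

$$\sqrt N\,\mathbb E[X_{i,m}X_{j,n}]\to\kappa_\varphi(s,t)\,g_{s,t}(x-y).$$

**Proof:** We keep the notation of the proof of Lemma 4.2 and put $p=s/t$. The term (10) is $O(1/N)$. By the geometric tail in (9), the upper limit of $\sqrt N$ times (12) tends to zero as $k_0\to\infty$. It therefore suffices to treat (11) for fixed $l\le k$.

With $a=j-l$, write (8) as

$$\frac{\binom{n-k-1}{m-2}}{\binom nm}\cdot\frac{\binom{a-1}{i-2}\binom{n-a-k}{m-i}}{\binom{n-k-1}{m-2}} .$$

The first factor tends to $p^2(1-p)^{k-1}$. The second is the mass at $i-2$ of a hypergeometric law with mean $\alpha m+(sy+o(1))\sqrt N$ and variance asymptotic to $Ns^2\sigma^2(1/s-1/t)$. By the local limit theorem for this law, a consequence of Stirling's formula, it is asymptotic to $g_{s,t}(x-y)/(s\sqrt N)$. Thus

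$$\sqrt N\,\mathbb P(A=j-l,K=k)\to\mathbb P(K_p=k)\,g_{s,t}(x-y)/t .$$

Also $(nD_{1,n},\dots,nD_{k,n})\xrightarrow{d}(\mathcal E_1,\dots,\mathcal E_k)$, so

$$\mathbb E[G_kX_{l,n}]\to\mathbb E\big[\varphi\big(p(\mathcal E_1+\dots+\mathcal E_k),V_k\big)\varphi(\mathcal E_l,V_l)\big].$$

Summing over $l$ and $k$ proves the claim. □

### 4.2 The Scenery and the Limit Process

Fix $0=t_0<t_1<\dots<t_J$. Let $\Pi$ be a Poisson process on $(0,\infty)$ whose points carry i.i.d. marks and a label in $\{1,\dots,J\}$, where label $l$ has rate $t_l-t_{l-1}$. Let $\Pi_l$ consist of the points with label at most $l$. For $z\in\Pi_l$, let $z^-$ be its predecessor in $\Pi_l\cup\{0\}$, and set

$$R_l(x)=\sum_{z\in\Pi_l,\ z\le x}\varphi\big(t_l(z-z^-),V_z\big).$$

**Lemma 4.4** *Let $\varphi\in\mathcal H_0$. As $\lambda\to\infty$, the process $(\lambda^{-1/2}R_l(\lambda\,\cdot))_{l\le J}$ converges in distribution, locally uniformly, to a Brownian motion $(W_l)_{l\le J}$ with*

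$$\mathbb E[W_l(y)W_{l'}(y)]=y\,t_lt_{l'}\,\kappa_\varphi(t_l,t_{l'}).$$

*In particular, $\kappa_\varphi$ is a nonnegative definite kernel for every $\varphi\in\mathcal H$.*

**Proof:** The points of $\Pi_1$ cut $\Pi$ into i.i.d. cycles of mean length $1/t_1$. Let $l\le l'$ and $p=t_l/t_{l'}$. Each gap of $\Pi_l$ consists of a geometric number of gaps of $\Pi_{l'}$, with mean $1/p$. The increments of $(R_l,R_{l'})$ over successive gaps of $\Pi_l$ are therefore i.i.d. copies of the pair of factors in (15).

Given the marked processes $\Pi_l$ and $\Pi_{l'}$, each point of $\Pi_l$ belongs to $\Pi_1$ independently with probability $t_1/t_l$. So the number of gaps of $\Pi_l$ in the first cycle is independent of these increments and has mean $t_l/t_1$. It follows that the increments of $R_l$ and $R_{l'}$ over a cycle are centered, with covariance $(t_l/t_1)\rho_\varphi(p)$.

The convergence now follows from Donsker's theorem and the law of large numbers for the number of cycles. Incomplete cycles contribute $O_{\mathbb P}(\ln\lambda)$, because $\varphi$ is bounded and cycle sizes are geometric. The last assertion extends from $\mathcal H_0$ to $\mathcal H$ by (16). □

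Let $\Delta_\varepsilon(x)=\varepsilon^{-2}(\varepsilon-|x|)^+$. This is a probability density and a nonnegative definite function.

**Lemma 4.5** *Let $I,I'\subset(0,\infty)$ be compact intervals and let $h$ be continuous on $I\times I'$. As $\varepsilon\to0$,*

$$\iint_{I\times I'}h(s,t)\Delta_\varepsilon(Y_s-Y_t)\,ds\,dt\to\iint_{I\times I'}h\,d\Lambda$$

*almost surely and in $L^1$. Consequently $\mathbb E\Lambda(ds,dt)=g_{s,t}(0)\,ds\,dt$.*

**Proof:** By time inversion, $Y_t/\sigma$ is a Brownian motion evaluated at time $1/t$. Joint continuity of Brownian local time then shows that

$$\Phi(y,y')=\iint_{I\times I'}h(s,t)L(ds,y)L(dt,y')$$

is continuous with compact support. The left-hand side equals $\iint\Delta_\varepsilon(y-y')\Phi(y,y')\,dy\,dy'$, which tends to $\int\Phi(y,y)\,dy$.

Let $I_0\subset(0,\infty)$ be a compact interval containing $I\cup I'$. By Cauchy–Schwarz, the left-hand side is at most $\sup|h|\,\Lambda(I_0^2)$ in absolute value. This bound is integrable by Fatou's lemma, since $\mathbb E\Delta_\varepsilon(Y_s-Y_t)\le g_{s,t}(0)$. Dominated convergence gives the remaining claims. □

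By (16), (17) and Lemma 4.5, the integral

$$\Gamma_\varphi(t,t')=\iint_{(0,t]\times(0,t']}\kappa_\varphi\,d\Lambda$$

converges absolutely, almost surely. It is a covariance function, because each kernel $\kappa_\varphi(s,t)\Delta_\varepsilon(Y_s-Y_t)$ is nonnegative definite.

Let $\Xi_\varphi$ be the process that, given $B$, is centered Gaussian with covariance $\Gamma_\varphi$. The same bounds give $\mathbb E(\Xi_\varphi(t)-\Xi_\varphi(t'))^2\le C\|\varphi\|^2|t-t'|^{3/2}$, so we may take it continuous. Replacing $Y$ by $B$ and $\kappa_\varphi$ by $1$ would give the Kesten–Spitzer process.

**Example 4.1** Let $\varphi(x,v)=a(x-1)+\psi(v)$ with $\psi$ centered. Given $K_p$, the expectation in (15) is $a^2pK_p+\|\psi\|^2$. Hence $\rho_\varphi\equiv\|\varphi\|^2$ and $\Gamma_\varphi(1,1)=\|\varphi\|^2\Gamma$.

In general the kernel depends on the shape of $\varphi$. For the orthonormal Laguerre polynomial of degree $j\ge1$, orthogonality to lower degrees gives the conditional expectation $p^jK_p$, so that $\rho_\varphi(p)=p^{j-1}$.

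### 4.3 Main Analysis

We compare the spacing at the quantile with an average over its neighbours. For $t>0$ and $\varepsilon\in(0,1)$, let $m=\lceil Nt\rceil$ and $h_m=\lceil\varepsilon m/\sqrt N\rceil$, and define

$$\zeta_N(t)=N^{1/4}X_{r_m,m},\qquad \zeta^\varepsilon_N(t)=\frac{N^{1/4}}{h_m}\sum_{l=1}^{h_m}X_{r_m+l,m}.$$

On any compact subset of $(0,\infty)$, the second process is well defined for large $N$.

**Lemma 4.6** *Let $\varphi\in\mathcal H_0$. The finite-dimensional distributions of $\zeta^\varepsilon_N$ converge to those of a process that, given $B$, is centered Gaussian with covariance $\kappa_\varphi(s,t)\Delta_\varepsilon(Y_s-Y_t)$.*

**Proof:** Fix $0=t_0<t_1<\dots<t_J$ and let $m_l=\lceil Nt_l\rceil$. Give label $l$ to the observations with index in $(m_{l-1},m_l]$. For $M>1$, consider the window

$$I=(u_N,u_N+2M/\sqrt N],\qquad u_N=\alpha-M/\sqrt N .$$

Let $\Pi^N$ consist of the points $N(U_i-u_N)$ with $U_i\in I$ and $i\le m_J$, together with their marks and labels.

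We first treat the observations in the window. The numbers $\nu_l$ of points with label $l$ are independent binomial variables with success probability $|I|$. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$; see [1]. Given their numbers, the points are independent and uniform. Hence $\Pi^N$ is within total variation distance $O(N^{-1/2})$ of the restriction of $\Pi$ to $(0,2M\sqrt N]$. Writing $R^N_l$ for the sums formed from $\Pi^N$, Lemma 4.4 gives

$$\big(N^{-1/4}R^N_l(\sqrt N\,\cdot)\big)_{l\le J}\xrightarrow{d}(W_l)_{l\le J}\quad\text{on }[0,2M]. \tag{18}$$

We next treat the observations to the left of the window. Let $b_l$ be the number of them with label $l$. Given $\Pi^N$, the $b_l$ are independent and binomial, with $m_l-m_{l-1}-\nu_l$ trials and success probability $u_N/(1-|I|)$. Since $\nu_l=(m_l-m_{l-1})|I|+O_{\mathbb P}(N^{1/4})$, their conditional means are $(m_l-m_{l-1})u_N+O_{\mathbb P}(N^{1/4})$. Their conditional variances are $N\sigma^2(t_l-t_{l-1})(1+o_{\mathbb P}(1))$. By the central limit theorem, the conditional law of

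$$Y^N_l=\frac{m_lu_N-(b_1+\dots+b_l)}{t_l\sqrt N},\qquad l\le J,$$

converges in probability to the law of $(Y_{t_l})_{l\le J}$. This convergence is therefore joint with (18), and $Y$ and $W$ are independent.

It remains to locate the sample quantiles. Uniformly in $y\in[0,2M]$,

$$\#\{i\le m_l:U_i\le u_N+y/\sqrt N\}=\alpha m_l+t_l\sqrt N\,(y-M-Y^N_l)+o_{\mathbb P}(\sqrt N).$$

On the event $\max_l|Y^N_l|<M-1$, the observations of ranks $r_{m_l}$ and $r_{m_l}+h_{m_l}$ thus lie at $y=M+Y^N_l+o_{\mathbb P}(1)$ and at $y=M+Y^N_l+\varepsilon+o_{\mathbb P}(1)$.

The sum defining $\zeta^\varepsilon_N(t_l)$ differs by $O(1)$ from the increment of $R^N_l$ between these two observations. Here we use $h_{m_l}a_{m_l}=O(1)$, the Lipschitz property of $\varphi$, and $|m_l-Nt_l|\le1$. On the event above, the joint limit of the $\zeta^\varepsilon_N(t_l)$ is therefore

$$\frac{W_l(M+Y_{t_l}+\varepsilon)-W_l(M+Y_{t_l})}{\varepsilon t_l},\qquad l\le J .$$

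Given $Y$, this vector is Gaussian with the stated covariance. Letting $M\to\infty$ completes the proof. □

We can now prove the main theorem. Extend $S_n(\varphi)$ to real $n\ge0$ by linear interpolation.

**Theorem 4.2 (Functional Limit Theorem)** *For every $\varphi\in\mathcal H$,*

$$\big(N^{-3/4}S_{Nt}(\varphi)\big)_{t\ge0}\xrightarrow{d}\Xi_\varphi\quad\text{in }C[0,\infty),$$

*and the means and covariances converge as well. We have*

$$\mathbb E\,\Xi_\varphi(1)^2=\frac{4}{3\sigma\sqrt{2\pi}}\int_0^1\rho_\varphi(p)\sqrt{\frac p{1-p}}\,dp . \tag{19}$$

*If $\|\varphi\|>0$, then (19) is positive and $\Xi_\varphi(1)$ is not normally distributed.*

**Proof:** By Lemma 4.1, $N^{-3/4}S_{Nt}(\varphi)$ differs from $\int_0^t\zeta_N$ by a deterministic term that is $O(N^{-1/4})$, locally uniformly in $t$. By (14),

$$|\mathbb E[\zeta_N(s)\zeta_N(t)]|\le C\|\varphi\|^2\big(|t-s|^{-1/2}+\min(s,t)^{-1/2}\big). \tag{20}$$

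Hence $\mathbb E(\int_a^b\zeta_N)^2\le C\|\varphi\|^2(b-a)^{3/2}$, and Kolmogorov's criterion gives tightness. To identify the limit we must show that, for every step function $u$ of bounded support,

$$\mathbb E\exp\Big(\mathrm i\int u\zeta_N\Big)\to\mathbb E\exp\Big(-\frac12\iint u(s)u(t)\kappa_\varphi(s,t)\,\Lambda(ds,dt)\Big). \tag{21}$$

We may assume that $\varphi\in\mathcal H_0$ and that $u$ vanishes outside an interval $[\delta,T]$ with $\delta>0$. Indeed, (20) controls the resulting error on the left, uniformly in $N$, while (16), (17) and Lemma 4.5 control it on the right.

*Step 1: averaging over neighbours changes little.* Write

$$\zeta^\varepsilon_N(t)=N^{1/4}\int_0^1X_{r_m+\lceil xh_m\rceil,m}\,dx$$

and expand $\mathbb E(\int u(\zeta_N-\zeta_N^\varepsilon))^2$. For large $N$, Lemmas 4.1 and 4.2 bound every covariance in this expansion by the right-hand side of (20). By Lemma 4.3 and dominated convergence, the limit as $N\to\infty$ is

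$$\iint u(s)u(t)\kappa_\varphi(s,t)\int_0^1\!\!\int_0^1\big[g_{s,t}(0)-g_{s,t}(\varepsilon x)-g_{s,t}(\varepsilon y)+g_{s,t}(\varepsilon x-\varepsilon y)\big]\,dx\,dy\,ds\,dt .$$

The bracket is at most $2g_{s,t}(0)$ in absolute value and tends to zero with $\varepsilon$. So the whole expression tends to zero as $\varepsilon\to0$.

*Step 2: the averaged process.* Let $s_1,\dots,s_k$ be i.i.d. uniform on $[\delta,T]$ and independent of everything else. By Lemma 4.1, $\mathbb E\zeta^\varepsilon_N(t)^2\le2e\|\varphi\|^2/(\varepsilon\delta)$ on $[\delta,T]$. Hence

$$\frac{T-\delta}{k}\sum_{j\le k}u(s_j)\zeta^\varepsilon_N(s_j)$$

approximates $\int u\zeta^\varepsilon_N$ in $L^2$ with error $O(k^{-1/2})$, uniformly in $N$. Apply Lemma 4.6 conditionally on the $s_j$, and then let $k\to\infty$. The limiting covariance is bounded and continuous on $[\delta,T]^2$, so the law of large numbers yields

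$$\mathbb E\exp\Big(\mathrm i\int u\zeta^\varepsilon_N\Big)\to\mathbb E\exp\Big(-\frac12\iint u(s)u(t)\kappa_\varphi(s,t)\Delta_\varepsilon(Y_s-Y_t)\,ds\,dt\Big).$$

Now let $\varepsilon\to0$. Step 1 and Lemma 4.5 give (21).

*Step 3: second moments.* For $\varphi\in\mathcal H_0$, Lemma 4.3 with $x=y=0$ and (20) show that the covariances converge to $\mathbb E\Gamma_\varphi(t,t')$. This extends to $\mathcal H$ by (16) and (20). The substitution $s=pt$ in $2\int_0^1\int_0^t\kappa_\varphi(s,t)g_{s,t}(0)\,ds\,dt$ gives (19).

*Step 4: the limit is nondegenerate.* Let $\|\varphi\|>0$ and $r(x)=e^{-|x|/2}\rho_\varphi(e^{-|x|})$. Since $r(\ln t-\ln s)=\sqrt{st}\,\kappa_\varphi(s,t)$, the function $r$ is continuous and nonnegative definite. By Bochner's theorem it is the Fourier transform of a symmetric measure $\mu$ of mass $\|\varphi\|^2$. Expanding $(1-p)^{-1/2}$ in powers of $p=e^{-x}$, the integral in (19) becomes

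$$\sum_{j\ge0}\binom{2j}{j}4^{-j}\int_0^\infty r(x)e^{-(j+1)x}dx=\sum_{j\ge0}\binom{2j}{j}4^{-j}\int\frac{(j+1)\,\mu(d\omega)}{(j+1)^2+\omega^2}>0 .$$

*Step 5: the limit is not normal.* By the Cameron–Martin theorem there is a measure $\mathbb P_\lambda$, equivalent to $\mathbb P$, under which $B_t-\lambda t^2/\sigma$ is a Brownian motion on $[0,1]$. Under it, $Y_t$ is shifted by $\lambda t$. The almost sure part of Lemma 4.5, Fatou's lemma and (16) give

$$\mathbb E_\lambda\Gamma_\varphi(1,1)\le\|\varphi\|^2\iint_{(0,1]^2}\frac{g_{s,t}(\lambda(t-s))}{\sqrt{st}}\,ds\,dt .$$

By (17) and dominated convergence, this tends to zero as $\lambda\to\infty$. Thus $\mathbb P(\Gamma_\varphi(1,1)<x)>0$ for every $x>0$. Since $\Gamma_\varphi(1,1)$ has positive mean, it is not constant. By Jensen's inequality,

$$\mathbb Ee^{\mathrm i\Xi_\varphi(1)}=\mathbb Ee^{-\Gamma_\varphi(1,1)/2}>e^{-\mathbb E\Xi_\varphi(1)^2/2},$$

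which excludes a normal law. □

The random variance can be read off from the ranks. Define $\ell_i(n)$ and $k_n$ from $(U_i)$ as in (6). Note that $\Gamma\ge\int L([\tfrac12,1],y)^2dy>0$ almost surely.

**Corollary 4.1** *Let $\varphi(x,v)=a(x-1)+\psi(v)$ belong to $\mathcal H$. Then*

$$\Big(n^{-3/4}S_n(\varphi),\ \frac{\sqrt n}{k_n}\Big)\xrightarrow{d}\big(\|\varphi\|\sqrt\Gamma\,\mathcal N,\ \Gamma\big),\qquad\text{and}\qquad\mathbb E\Gamma=\frac{\sqrt{2\pi}}{3\sigma}.$$

**Proof:** Add an independent standard normal coordinate $\gamma$ to each mark. Given everything else, $S_n(\gamma)=\sum_i\ell_i(n)\gamma_i$ is centered normal with variance $n^2/k_n$. For real $x,y$, apply Theorem 4.2 and Example 4.1 to $x\varphi+y\gamma$. This gives

$$\mathbb E\exp\Big(\mathrm ix\,n^{-3/4}S_n(\varphi)-\frac{y^2}2\frac{\sqrt n}{k_n}\Big)\to\mathbb E\exp\Big(-\frac{x^2\|\varphi\|^2+y^2}{2}\,\Gamma\Big).$$

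The pairs are tight by (13), and this mixed Fourier–Laplace transform determines the limit. The value of $\mathbb E\Gamma$ is (19) with $\rho_\varphi\equiv1$. □

## 5 Sensitivity Estimators

### 5.1 The Spacing Estimators

We use the following assumptions.

**(A1)** *The $Z_i$ are i.i.d. with cdf $F_\theta$, and $F_\theta(q)=\alpha$.*

**(A2)** *On a neighbourhood of $q$, $F_\theta$ has a positive Lipschitz density $f_\theta$.*

**(A3)** *The derivative $F'_\theta(z)$ exists, and it is Lipschitz in $z$ on a neighbourhood of $q$.*

No moments are required, and $Z$ may have atoms away from $q$. Ties may be broken arbitrarily, since with probability one they concern only finitely many $m$.

**Theorem 5.1** *Let (A1) to (A3) hold, and let $\bar d_n$ be the average over $m\le n$ of either (2) or (3).*

*(i) With probability one, $\bar d_n-q'=o(n^{-1/4}\ln n)$ and*

$$\frac1n\#\{m\le n:m\delta_m\le x\}\to1-e^{-f_\theta(q)x}\quad\text{for all }x\ge0 .$$

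*(ii) We have $\big(n^{1/4}(\bar d_n-q'),\ \sqrt n/k_n\big)\xrightarrow{d}\big(q'\sqrt\Gamma\,\mathcal N,\ \Gamma\big)$. In particular, $\sqrt{k_n}(\bar d_n-q')\xrightarrow{d}q'\mathcal N$.*

**Proof:** We may take $Z_i=F_\theta^{-1}(U_i)$. Write $D_m=D_{r_m,m}$. Hoeffding's inequality, the bound $\mathbb P(mD_m>x)\le e^{-x}$ and the Borel–Cantelli lemma give, almost surely,

$$U_{r_m:m}-\alpha=O\big(\sqrt{\ln m/m}\big),\qquad mD_m=O(\ln m). \tag{22}$$

By (A2) and the mean value theorem,

$$m\delta_m=mD_m\Big(\frac1{f_\theta(q)}+O\big(\sqrt{\ln m/m}\big)\Big).$$

The second claim in (i) now follows from Theorem 4.1, applied to centered indicators of intervals with rational endpoints.

With (A3) we obtain $d_m=q'mD_m+O(m^{-1/2}\ln^{3/2}m)$. Hence, for $\varphi_0(x)=x-1$,

$$n(\bar d_n-q')=q'S_n(\varphi_0)+O(\sqrt n\ln^2n)\quad\text{a.s.} \tag{23}$$

Given $(Z_i)$, the differences $d^\pm_m-d_m$ are independent, centered and $O(\ln m)$. By Kolmogorov's strong law their partial sums are $o(\sqrt n\ln^2n)$, so (23) holds for (3) as well. The remaining claims follow from Theorem 4.1 and Corollary 4.1. □

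Suppose that $q'\ne0$, and let $z_\beta$ be the $(1-\beta/2)$-quantile of $\mathcal N$. By Theorem 5.1, the interval

$$\Big(\bar d_n-\frac{z_\beta|\bar d_n|}{\sqrt{k_n}},\ \bar d_n+\frac{z_\beta|\bar d_n|}{\sqrt{k_n}}\Big) \tag{24}$$

covers $q'$ with probability tending to $1-\beta$. Equation (23) also shows that one pair $(Z^+_m,Z^-_m)$ per observation is, to first order, as good as knowing $F'_\theta$.

### 5.2 Extensions

Suppose that each $Z_i$ comes with a sample-path derivative $\dot Z_i$. Hong's estimator $d^{\rm IPA}_m$ is the derivative attached to the observation $\hat q_m$. Conditions for the identity $q'=\mathbb E[\dot Z\mid Z=q]$ are given in [10]. We assume it as part of the following condition.

**(A4)** *The pairs $(Z_i,\dot Z_i)$ are i.i.d. The function $\mu(z)=\mathbb E[\dot Z\mid Z=z]$ is Lipschitz near $q$, with $\mu(q)=q'$. As $z\to q$, the conditional law of $\dot Z$ given $Z=z$ converges, weakly and with its second moment, to a law with finite variance $\tau^2$.*

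**Theorem 5.2** *Under (A1), (A2) and (A4), the average $\bar d^{\,\rm IPA}_n=n^{-1}\sum_{m\le n}d^{\rm IPA}_m$ converges to $q'$ with probability one, and*

$$\big(n^{1/4}(\bar d^{\,\rm IPA}_n-q'),\ \sqrt n/k_n\big)\xrightarrow{d}\big(\tau\sqrt\Gamma\,\mathcal N,\ \Gamma\big).$$

**Proof:** Take uniform marks, and write $Z_i=F_\theta^{-1}(U_i)$ and $\dot Z_i=H(U_i,V_i)$, where $H(u,\cdot)$ is the conditional quantile function. For $u$ near $\alpha$, let $\psi_u=H(u,\cdot)-\mu(F_\theta^{-1}(u))$. Weak convergence with second moments implies $L^2$ convergence of quantile functions. So $\psi_u\to\psi$ in $L^2$ as $u\to\alpha$, for a centered $\psi$ with $\|\psi\|=\tau$.

For small $\varepsilon>0$ put

$$e_i=(\psi_{U_i}-\psi)(V_i)\,1\{|U_i-\alpha|\le\varepsilon\},\qquad\omega_\varepsilon=\sup_{0<|u-\alpha|\le\varepsilon}\|\psi_u-\psi\| .$$

Let $I_m$ be the index of $U_{r_m:m}$. By (22), almost surely,

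$$n(\bar d^{\,\rm IPA}_n-q')=S_n(\psi)+\sum_{m\le n}e_{I_m}+O(\sqrt{n\ln n}).$$

Given $(U_i)$, the $e_i$ are independent and centered. Therefore

$$\mathbb E\Big(\sum_{a<m\le b}e_{I_m}\Big)^2\le\omega_\varepsilon^2\,\mathbb E\sum_i\big(\ell_i(b)-\ell_i(a)\big)^2\le C\omega_\varepsilon^2(b-a)^{3/2},$$

where the last step is (13) for a function of the mark with norm one. The dyadic argument in the proof of Theorem 4.1 now gives strong consistency. Since $\omega_\varepsilon\to0$ as $\varepsilon\to0$, we also have $n(\bar d^{\,\rm IPA}_n-q')=S_n(\psi)+o_{\mathbb P}(n^{3/4})$, and Corollary 4.1 applies. □

Averaging along a run can also be combined with batching. Split the budget as $n=km$ with $m$ even. In each of $k$ independent batches of size $m$, compute

$$\tilde d_m=\frac2m\sum_{m/2<j\le m}d_j ,$$

and let $\tilde D_{m,k}$ be the mean of the $k$ values.

**Theorem 5.3** *Let (A1) to (A3) hold. Suppose also that $\mathbb EZ^2<\infty$, that $F'_\theta$ is bounded, and that $f_\theta$ and $F'_\theta$ have Lipschitz derivatives near $q$. Then, as $m\to\infty$,*

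$$\mathbb E(\tilde D_{m,k}-q')^2=O\big(m^{-2}+k^{-1}m^{-1/2}\big),$$

*which is $O(n^{-4/5})$ for $m\asymp n^{2/5}$. If moreover $q'\ne0$, $k\to\infty$ and $k/m^{3/2}\to0$, then*

$$\frac{\tilde D_{m,k}-q'}{\mathrm{Var}(\tilde D_{m,k})^{1/2}}\xrightarrow{d}\mathcal N .$$

**Proof:** Let $T_j=U_{r_j:j}$ and $\chi(u)=-(F'_\theta/f_\theta)(F_\theta^{-1}(u))$, and write

$$d_j=jD_j\big(q'+\chi'(\alpha)(T_j-\alpha)\big)+\mathrm{Rem}_j .$$

When $|T_j-\alpha|$ and $D_j$ are below a small constant, Taylor's formula bounds $|\mathrm{Rem}_j|$ by a multiple of $jD_j((T_j-\alpha)^2+D_j)$. This has $L^2$ norm $O(1/j)$.

The complementary event has exponentially small probability. Since $\min(u,1-u)F_\theta^{-1}(u)^2\le\mathbb EZ^2$, the two order statistics in $d_j$ have bounded fourth moments for large $j$. Hence $\mathrm{Rem}_j$ has $L^4$ norm $O(j)$, and by Hölder's inequality its overall $L^2$ norm is $O(1/j)$.

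The moments of the Dirichlet distribution give

$$\mathbb E[jD_j]=\frac j{j+1},\qquad\mathbb E[jD_j(T_j-\alpha)]=\frac j{j+1}\Big(\frac{r_j+1}{j+2}-\alpha\Big).$$

Thus $\mathbb E\tilde d_m=q'+O(1/m)$. Moreover $d_j-q'jD_j$ has $L^2$ norm $O(j^{-1/2})$, so that in $L^2$,

$$m^{1/4}(\tilde d_m-q')=2q'm^{-3/4}\big(S_m(\varphi_0)-S_{m/2}(\varphi_0)\big)+O(m^{-1/4}).$$

By Theorem 4.2, the left-hand side converges in distribution and its second moment converges to that of the limit. This proves the error bound and shows that the squares are uniformly integrable. The limit has positive variance if $q'\ne0$. Lindeberg's theorem then gives the normal limit, since the scaled bias is $O(k^{1/2}m^{-3/4})$. □

The batched estimator of [9] uses the same simulated data but keeps only $d_m$ from each batch. Its variance is of order $1/k$, which leads to the mean squared error bound $O(n^{-2/3})$. Keeping the history reduces the variance by a factor of order $\sqrt m$. The result matches the rate of the kernel estimator [15] without using sample-path derivatives.

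## 6 Application to Queues and Options

Consider the tandem queue of [9], with arrival rate $\lambda$ and common service rate $\theta>\lambda$, and put $b=\theta-\lambda$. The stationary sojourn time satisfies

$$F_\theta(z)=1-(1+bz)e^{-bz},\qquad F'_\theta(z)=bz^2e^{-bz},\qquad q'=-q/b .$$

Theorems 5.1 and 5.3 apply to i.i.d. draws from this law. They also apply to the discontinuous cost $Z1\{Z\ge z_0\}$ when $z_0<q$, because its cdf agrees with $F_\theta$ near $q$.

For $\alpha=0.95$ we have $\mathbb E\Gamma\approx3.83$. The limit law then gives $\bar d_n$ a relative standard deviation of about $1.96\,n^{-1/4}$, or $6.2\%$ at $n=10^6$. The corresponding figure for $d_n$ is $100\%$.

Next consider the Delta of a call option. Here $Z=e^{-rt}(\theta e^X-K)^+$, where $\theta$ is the initial price, $K$ the strike, and $X$ the log-return with density $\phi$. For $z>0$, put $x(z)=\ln((ze^{rt}+K)/\theta)$. Then

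$$F_\theta(z)=\mathbb P(X\le x(z)),\qquad F'_\theta(z)=-\phi(x(z))/\theta .$$

If $q>0$, Theorem 5.1 and the interval (24) apply whenever $\phi$ is positive and Lipschitz near $x(q)$. This always holds in the Black–Scholes–Merton model. In the Variance-Gamma model it holds whenever $x(q)$ differs from the location parameter of $X$.

## Conclusion

Along one growing i.i.d. sample, the spacings and marks seen by the sample quantile satisfy a strong law with equal weights. Their sums fluctuate like a random walk in a scenery that is continually refined. Under local regularity conditions, the single-run MVD and IPA estimators therefore become consistent when averaged over their history, and the run is worth $k_n$ independent replications. The proofs use exchangeability, so they do not cover successive waiting times in one queue. Whether the same limit holds there, with a long-run variance in place of $\sigma^2$, remains open.
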